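# TWICE EPI-DIFFERENTIABILITY AND THE LIMIT LAWS OF RANDOM MINIMISERS

Claude

*Autonomous unpublished manuscript*

A function on $\mathbb R^d$ with a unique minimiser is observed through a small random perturbation, as in M-estimation. We assume that the perturbation obeys the usual maximal inequality and that, on the relevant scales, it approaches a nondegenerate self-similar Gaussian field with stationary increments. The perturbed minimiser then has a limit law at the standard rate if and only if the function has a positive second-order epi-derivative. When the field is linear, this condition falls on the convex envelope of the function. Under the same assumptions we find all nontrivial limit laws for scalar normalisations, together with their domains of attraction. A companion result treats projections of sample means with injective covariance onto closed convex sets in separable Hilbert space.

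## 1. Mathematical Background

Let $f:\mathbb R^d\to[0,+\infty]$ be lower semicontinuous, with bounded effective domain, and vanishing only at the origin. We think of $f$ as the objective of an estimation problem, restricted to a ball around its solution. Constraints enter through the value $+\infty$. What one can actually minimise is a random function
$$f_n=f+n^{-1/2}G_n,\qquad G_n(0)=0, \tag{1.1}$$
typically an average over $n$ observations. We ask for which $f$ the minimiser $x_n$ of $f_n$, suitably magnified, has a limit law.

**Definition 1.1.** A sequence of functions $q_n$ *epi-converges* to $q$ if, for every $h$, one has $\liminf q_n(h_n)\ge q(h)$ for all sequences $h_n\to h$, and $\lim q_n(h_n)=q(h)$ for at least one of them.

We use three standard facts [16, Chapter 7 and Theorem 11.34].

* **(E1)** Every sequence has an epi-convergent subsequence. The limits so obtained, called *cluster functions*, are lower semicontinuous.
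* **(E2)** Let $q_n$ epi-converge to a proper function $q$, and let $w_n$ converge locally uniformly to a continuous $w$. If $h_n$ minimises $q_n+w_n$ up to $o(1)$ and $h_n\to h$, then $h$ minimises $q+w$ and the infima converge.
* **(E3)** The Legendre–Fenchel transform preserves epi-convergence of proper lower semicontinuous convex functions. For convex functions with an everywhere finite limit, epigraphical, pointwise and locally uniform convergence agree.

**Definition 1.2.** A function $g$, finite at $x$, is *twice epi-differentiable at $x$ relative to $y$* if the quotients
$$\Delta_t^2g[x,y;h]=2t^{-2}\big(g(x+th)-g(x)-t\langle y,h\rangle\big)$$
epi-converge as $t\to0^+$. The limit is written $g''[x,y;\cdot]$.

For convex $g$ and $y\in\partial g(x)$, this limit is the square of the support function of a closed convex set $\partial^2g[x,y]$, the second-order subdifferential. Seeger [19] applied this construction to the indicator function of an epigraph and obtained its set of second-order normal vectors. He proved that, at a point of continuity, the function and its epigraph are twice epi-differentiable simultaneously. We shall see that these objects exist exactly when a limit theorem holds, and that the limit law determines them.

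Sufficient conditions for a limit law are abundant. A Taylor expansion of $f$ gives asymptotic normality for Lipschitz losses [23, Theorem 5.23] and for convex losses [9], and it gives cube-root limits for discontinuous losses [11]. Constraints are treated in [8, 12], and recently by Brunel [5]. Other rates appear in [13, 18]. These works assume an expansion of the deterministic problem and deduce a limit law.

The classical result in the opposite direction is Smirnov's description of the limit laws of sample quantiles and of their domains of attraction [21]. It rests on the order of the real line. Two other necessity theorems start from more information than we do. Van der Vaart [22] derives differentiability from the behaviour of estimators under local perturbations of the underlying distribution. Fang and Santos [7] assume directional differentiability and characterise when the bootstrap works. We know of no earlier converse in several variables that uses only convergence in law under one distribution.

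The noise assumptions are (H1) and (H2) of Section 3. Section 2 shows how the law of a Gaussian minimiser determines the function being minimised. Section 3 deduces a multivariate counterpart of Smirnov's theorem. Section 4 specialises it to second order and obtains a necessary and sufficient condition for asymptotic normality. Section 5 returns to convex sets and epigraphs.

## 2. On the Law of a Gaussian Minimiser

**Definition 2.1.** Let $0<\beta\le1$. A *$\beta$-field* is a centred continuous Gaussian process $W$ on $\mathbb R^d$ with $W(0)=0$ and
$$E\big(W(h)-W(h')\big)^2=v(h-h'),$$
where $v$ is positively homogeneous of degree $2\beta$ and $v(h)>0$ for $h\ne0$.

By Schoenberg's theorem, $e^{-v}$ is the characteristic function of a symmetric $2\beta$-stable law. The structure of such laws [17, Section 14] leaves two cases. If $\beta=1$, then $v(h)=\langle\Sigma h,h\rangle$ with $\Sigma$ positive definite, and
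$$W(h)=-\langle Z,h\rangle,\qquad Z\sim N(0,\Sigma).$$
If $\beta<1$, then in polar coordinates $\omega=r\theta$,
$$v(h)=\int\big(1-\cos\langle\omega,h\rangle\big)\,\Lambda(d\omega),\qquad \Lambda(d\omega)=r^{-1-2\beta}\,dr\,\sigma(d\theta). \tag{2.1}$$
Here $\sigma$ is a finite measure on the unit sphere that is not carried by a proper linear subspace. Two-sided Brownian motion is the basic example.

To treat both cases together, put
$$\widetilde q=q\quad\text{if }\beta<1,\qquad \widetilde q=q^{**}\quad\text{if }\beta=1.$$
Call a proper lower semicontinuous function $q$ *admissible* if $q+W$ almost surely attains its infimum.

**Theorem 2.1.** *Let $W$ be a $\beta$-field and let $q_1,q_2$ be admissible. Then $q_i+W$ has almost surely a single minimiser $H_i$, and the following are equivalent:*

(a) *$H_1$ and $H_2$ have the same law;*

(b) *$\widetilde q_1=\widetilde q_2+c$ for some real constant $c$.*

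For $\beta=1$ this is the uniqueness of the monotone transport map of Brenier and McCann [4, 14]. For a finite set of alternatives, the analogue is the inversion theorem of Hotz and Miller [10]. Uniqueness of Gaussian minimisers, and its link with differentiability of the optimal value, are also familiar [11, 15]. Our proof uses three lemmas. The first is the exchange argument of optimal transport, in a form that needs no integrability.

**Lemma 2.1.** *Let $q_1,q_2$ be proper Borel functions on a separable metric space, and let $w$ be a random real function on that space. Suppose that $H_i$ almost surely minimises $q_i+w$, and that $H_1,H_2$ have the same law. Then $H_1$ almost surely minimises $q_2+w$.*

**Proof.** The numbers $q_i(H_i)$ are finite. By equality of the laws, so are $q_1(H_2)$ and $q_2(H_1)$, almost surely. Adding the inequalities
$$q_1(H_1)+w(H_1)\le q_1(H_2)+w(H_2),\qquad q_2(H_2)+w(H_2)\le q_2(H_1)+w(H_1)$$
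gives $(q_1-q_2)(H_1)\le(q_1-q_2)(H_2)$. The two sides have the same law, so their arctangents have the same mean. They are therefore equal almost surely, and both displayed inequalities are equalities. ∎

Write $V_q(w)=\inf(q+w)$, and let $\mathcal H$ be the Cameron–Martin space of $W$ (see [3]).

**Lemma 2.2.** *In Theorem 2.1 the minimisers are almost surely unique. If (a) holds, then $V_{q_1}(W)-V_{q_2}(W)$ is almost surely constant.*

**Proof.** Take an orthonormal basis $(k_j)$ of $\mathcal H$. Then $W=\sum\eta_jk_j$ with independent standard normal variables $\eta_j$. The $k_j$ separate points, because
$$\sum_j\big(k_j(h)-k_j(h')\big)^2=v(h-h').$$

Let $q$ be admissible, and freeze all coordinates except $\eta_j$. Then $V_q(W)$ is a concave function of $\eta_j$. For almost all values of the frozen coordinates it is finite almost everywhere, hence everywhere. If $h$ minimises $q+W$, then $k_j(h)$ is a supergradient of this concave function. Consequently, almost surely, every minimiser $h$ satisfies
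$$k_j(h)=\frac{\partial}{\partial\eta_j}V_q(W)\qquad\text{for all }j. \tag{2.2}$$
The minimiser is thus unique. It is a random variable, since the relation "$h$ minimises $q+w$" is Borel.

Under (a), Lemma 2.1 and uniqueness give $H_1=H_2$ almost surely. Put $D=V_{q_1}(W)-V_{q_2}(W)$. For almost all values of the other coordinates, $D$ is locally Lipschitz in $\eta_j$, and its derivative vanishes almost everywhere by (2.2). Thus, up to null sets, $D$ does not depend on any one coordinate, and hence not on any finite set of coordinates. Kolmogorov's zero–one law makes it constant. ∎

**Lemma 2.3.** *If $\beta<1$, there is a continuous function $u\ge0$ with $u(0)=0$ such that $\inf_{|h|\ge\varepsilon}u(h)>0$ for every $\varepsilon>0$, and $u(\cdot-a)-u(a)\in\mathcal H$ for every $a\in\mathbb R^d$.*

**Proof.** Remove the low frequencies from (2.1) by setting
$$u(h)=\int_{|\omega|\ge1}\big(1-\cos\langle\omega,h\rangle\big)\Lambda(d\omega)=\int\chi(\langle\theta,h\rangle)\,\sigma(d\theta),$$
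where $\chi(s)=\int_1^\infty(1-\cos rs)\,r^{-1-2\beta}dr$. The function $\chi$ is bounded, continuous and positive off zero. It tends to $1/(2\beta)$ at infinity, by the Riemann–Lebesgue lemma. Hence $u$ is continuous and positive off zero. If $|h_j|\to\infty$ and $h_j/|h_j|\to e$, Fatou's lemma gives
$$\liminf u(h_j)\ge(2\beta)^{-1}\sigma\{\theta:\langle\theta,e\rangle\ne0\}>0.$$
This proves the lower bound.

The covariance of $W$ is
$$\tfrac12\int\big[(1-\cos\langle\omega,h\rangle)(1-\cos\langle\omega,h'\rangle)+\sin\langle\omega,h\rangle\sin\langle\omega,h'\rangle\big]\Lambda(d\omega).$$
Therefore $\mathcal H$ contains every function
$$h\mapsto\int\big[A(\omega)(1-\cos\langle\omega,h\rangle)+B(\omega)\sin\langle\omega,h\rangle\big]\Lambda(d\omega),\qquad A,B\in L^2(\Lambda).$$
Take $A=\cos\langle\omega,a\rangle$ and $B=-\sin\langle\omega,a\rangle$ on the set $\{|\omega|\ge1\}$, which has finite measure, and $A=B=0$ elsewhere. The resulting function is $u(\cdot-a)-u(a)$. ∎

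**Proof of Theorem 2.1.** Assume (a), and let $c$ be the constant of Lemma 2.2.

If $\beta=1$, then $V_{q_i}(W)=-q_i^*(Z)$. The convex functions $q_i^*$ are finite almost everywhere, so they are finite and continuous. Thus $q_1^*=q_2^*-c$ everywhere, which gives (b).

If $\beta<1$, fix $a\in\mathbb R^d$. Translation by an element of $\mathcal H$ preserves the null sets of the law of $W$. By Lemma 2.3, almost surely and for all positive integers $\lambda$,
$$\inf\big(q_1+W+\lambda u(\cdot-a)\big)=\inf\big(q_2+W+\lambda u(\cdot-a)\big)+c.$$
Each $q_i+W$ is lower semicontinuous and bounded below. As $\lambda\to\infty$, the corresponding infimum therefore tends to $q_i(a)+W(a)$. Hence $q_1(a)=q_2(a)+c$.

The implication from (b) to (a) is immediate for $\beta<1$. For $\beta=1$, one has $H_i\in\partial q_i^*(Z)$, so that $H_i=\nabla q_i^*(Z)$ almost surely, and (a) follows again. ∎

## 3. On Domains of Attraction

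Fix a $\beta$-field $W$ and positive numbers $\delta_n\to0$. The noise matters only on the closed cone
$$K=\Big\{h:\liminf_{t\to0^+,\ h'\to h}t^{-\beta}f(th')=0\Big\}.$$
We make the following assumptions on (1.1).

* **(H1)** There is a constant $C$ with $E\sup_{|x|\le\delta}|G_n(x)|\le C\delta^\beta$ for all $n$ and all $\delta\ge\delta_n$.
* **(H2)** Whenever $\delta_n\le\tau_n\to0$, the processes $\tau_n^{-\beta}G_n(\tau_n\,\cdot)$ converge in law, for locally uniform convergence, to a continuous process that has on $K$ the same law as $W$.
* **(H3)** The random vector $x_n$ satisfies $f_n(x_n)\le\inf f_n+\varepsilon_n\delta_n^\beta n^{-1/2}$, where the numbers $\varepsilon_n$ tend to zero.

Expectations and weak convergence are understood in the outer sense of [24] when necessary. Section 4 verifies (H1) and (H2) for Lipschitz losses and for a discontinuous loss, without any expansion of $f$. Define
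$$q_n(h)=\sqrt n\,\delta_n^{-\beta}f(\delta_nh). \tag{3.1}$$
Then $\widetilde q_n$ is the same rescaling of $\widetilde f$. Every cluster function of $(q_n)$ is nonnegative and vanishes at the origin.

**Theorem 3.1.** *Under (H1)–(H3), the following are equivalent:*

(a) *$x_n/\delta_n$ converges in law to a probability measure $\mu$ other than the unit mass at $0$;*

(b) *$\widetilde q_n$ epi-converges to a function $q$ with $\operatorname{dom}q\ne\{0\}$, and*
$$\lim_{|h|\to\infty}\ \inf_n\frac{q_n(h)}{|h|^\beta}=+\infty. \tag{3.2}$$

*In that case $\mu$ is the law of the minimiser of $q+W$, and for given $W$ it determines $q$. Moreover, for some slowly varying $\ell$, one of the following holds:*

(I) *$q$ is positive off the origin and positively homogeneous of some degree $p>\beta$, and $\delta_n=n^{-1/(2p-2\beta)}\ell(n)$;*

(II) *$q$ is the indicator function of a compact set star-shaped about the origin, and $\delta_n=\ell(n)$.*

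Indicator functions take the values $0$ and $+\infty$. We first record a consequence of (3.2). Let $q'$ be a cluster function of $(q_n)$, and let $w$ be continuous with $|w(h)|\le M|h|^\beta$. Outside a fixed ball $q_n-w$ is nonnegative, and it vanishes at $0$. So (E2) shows that, along the relevant subsequence,
$$\sup(w-q_n)\to\max(w-q')<\infty. \tag{3.3}$$
For $\beta=1$, linear functions $w$ give $q_n^*\to(q')^*$ pointwise. By (E3), in both cases,
$$\widetilde q_n\ \text{ epi-converges to }\ \widetilde{q'}\ \text{ along that subsequence.} \tag{3.4}$$
Also $\widetilde{q'}(h)/|h|^\beta\to\infty$ as $|h|\to\infty$. For $\beta=1$ this follows from the finiteness of $(q')^*$.

The next two lemmas prove necessity.

**Lemma 3.1.** *Let $\delta_n\le\tau_n\to0$. Suppose that, along a subsequence, $\sqrt n\,\tau_n^{-\beta}f(\tau_n\,\cdot)$ epi-converges to $q'$ and $x_n/\tau_n$ converges in law to $\nu$. Then $q'$ is admissible, and the minimiser of $q'+W$ has law $\nu$.*

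**Proof.** Put $W_n=\tau_n^{-\beta}G_n(\tau_n\,\cdot)$. Apply Prokhorov's theorem and the almost sure representation theorem [24, Theorems 1.3.9 and 1.10.4]. Along a further subsequence, we may suppose that $x_n/\tau_n\to H$ and $W_n\to W'$ almost surely, where $W'$ is the process of (H2). By (H3) and (E2), $H$ minimises $q'+W'$.

If $q'(h)<\infty$, there are $h_n\to h$ with $\tau_n^{-\beta}f(\tau_nh_n)=O(n^{-1/2})$. Thus $\operatorname{dom}q'\subset K$, and on $K$ the processes $W'$ and $W$ have the same law. ∎

**Lemma 3.2.** *Suppose that $x_n/\delta_n$ converges in law to any probability measure $\mu$. Then (3.2) holds, $\widetilde q_n$ epi-converges to some $q$, and $\mu$ is the law of the minimiser of $q+W$.*

**Proof.** Suppose (3.2) fails. Each $q_n$ has bounded domain, so along a subsequence there are $h_n$ with $|h_n|\to\infty$ and $q_n(h_n)\le M|h_n|^\beta$. The points $\delta_nh_n$ are bounded and $f(\delta_nh_n)\to0$. Hence $\tau_n=\delta_n|h_n|$ tends to zero. Set $\tau_n=\delta_n$ for the other indices.

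Refine the subsequence so that $h_n/|h_n|\to e$ and $\sqrt n\,\tau_n^{-\beta}f(\tau_n\,\cdot)$ epi-converges to some $q'$. Then $q'(e)\le M$. On the other hand, $x_n/\tau_n\to0$ in probability. By Lemma 3.1, the origin almost surely minimises $q'+W$. This forces $W(e)\ge-M$ almost surely, contrary to $v(e)>0$. So (3.2) holds.

By Lemma 3.1, every cluster function $q'$ of $(q_n)$ produces the same law $\mu$. By Theorem 2.1, the functions $\widetilde{q'}$ differ by constants. They all have infimum zero, so they equal a single function $q$. Now (E1) and (3.4) show that the whole sequence $\widetilde q_n$ epi-converges to $q$. Finally, a minimiser of $q'+W$ also minimises $\widetilde{q'}+W$. ∎

The remaining two lemmas give the classification and sufficiency.

**Lemma 3.3.** *Condition (b) implies that $\delta_n$ is regularly varying and that (I) or (II) holds.*

**Proof.** For $t>0$, put $A(t)=\sup_x(t|x|^\beta-f(x))$ and $c_n=\sqrt n\,\delta_n^{-\beta}$. Then
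$$a_n(t):=c_nA(t/\sqrt n)=\sup_h\big(t|h|^\beta-q_n(h)\big).$$
By (3.3) and (3.4), $a_n(t)$ tends to the finite number $a(t)=\sup_h(t|h|^\beta-q(h))$. For $\beta=1$ we use here that $\sup_h(t|h|-q'(h))=\max_{|z|\le t}(q')^*(z)$ depends only on $(q')^{**}$. The convergence is locally uniform, by convexity in $t$. Since $\operatorname{dom}q\ne\{0\}$, one has $a(t)>0$ for large $t$.

Fix $\lambda>0$, put $n'=\lfloor\lambda n\rfloor$, and choose $t$ large. Then
$$\frac{c_{n'}}{c_n}=\frac{a_{n'}(t)}{a_n\big(t\sqrt{n/n'}\big)}\longrightarrow\frac{a(t)}{a(t/\sqrt\lambda)}\in(0,\infty).$$
By the characterisation of regularly varying sequences [2, Theorem 1.9.5], $\delta_n=n^{-\kappa}\ell(n)$ and $\delta_{n+1}/\delta_n\to1$. Here $\kappa\ge0$, since $\delta_n\to0$.

For any two indices $n,n'$, with $\rho=\delta_{n'}/\delta_n$, one has
$$\widetilde q_n(\rho h)=\rho^\beta\sqrt{n/n'}\;\widetilde q_{n'}(h). \tag{3.5}$$
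Taking $n'=\lfloor\lambda n\rfloor$ and passing to the epigraphical limit yields
$$q(\lambda^{-\kappa}h)=\lambda^{-\kappa\beta-1/2}q(h).$$

If $\kappa>0$, then $q$ is homogeneous of degree $p=\beta+1/(2\kappa)$. Its growth at infinity makes it positive off the origin. This is (I).

If $\kappa=0$, then $q$ takes only the values $0$ and $+\infty$, and its growth makes its domain compact. Given $0<s<1$, let $n'$ be the first index after $n$ with $\delta_{n'}\le s\delta_n$. Then $\rho\to s$, and (3.5) gives $q(sh)\le q(h)$. This is (II). ∎

**Lemma 3.4.** *If $\delta_n$ is regularly varying and (3.2) holds, then $x_n/\delta_n$ is tight. If in addition $\widetilde q_n$ epi-converges, then $x_n/\delta_n$ converges in law.*

**Proof.** We first improve (3.2) by a power. By (3.2), there is $R$ such that, for every $k$,
$$|x|\ge R\delta_k\quad\Longrightarrow\quad f(x)\ge k^{-1/2}|x|^\beta.$$
Enlarge $R$ so that $|x|<R\delta_1$ on $\operatorname{dom}f$. Potter's bounds [2, Theorem 1.5.6] give $b,C_1>0$ with $\delta_k\le C_1(n/k)^b\delta_n$ for all $k\le n$.

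Let $h\in\operatorname{dom}q_n$ with $|h|\ge R$, and let $k$ be the least index with $R\delta_k\le\delta_n|h|$. Then $2\le k\le n$, and
$$q_n(h)\ge\sqrt{n/k}\,|h|^\beta,\qquad |h|<R\delta_{k-1}/\delta_n\le RC_1(2n/k)^b.$$
Hence $q_n(h)\ge c|h|^{\beta+\gamma}$ for $|h|\ge R$, where $\gamma=1/(2b)$ and $c>0$ is independent of $n$.

The usual peeling argument now applies (compare [24, Theorem 3.2.5]). Put $W_n=\delta_n^{-\beta}G_n(\delta_n\,\cdot)$. If $R\le2^j\le|x_n|/\delta_n<2^{j+1}$, then (H3) gives
$$\sup_{|h|\le2^{j+1}}|W_n(h)|\ge c\,2^{j(\beta+\gamma)}-\varepsilon_n.$$
By (H1), for large $j$ this event has probability $O(2^{-j\gamma})$, uniformly in $n$. Summing over $j$ proves tightness.

By Lemma 3.1, every subsequential limit of $x_n/\delta_n$ is the law of the minimiser of $q'+W$ for some cluster function $q'$. If $\widetilde q_n$ epi-converges, then (3.4) and Theorem 2.1 show that all these laws coincide. ∎

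**Proof of Theorem 3.1.** Combine Lemmas 3.2–3.4 with Theorem 2.1. It remains only to match the two nondegeneracy conditions. If $\operatorname{dom}q=\{0\}$, the minimiser is $0$. If $q(h)<\infty$ for some $h\ne0$, then $q(h)+W(h)<0$ with positive probability, so the minimiser is not almost surely $0$. ∎

**Example 3.1.** Every lower semicontinuous $q$ of type (I) or (II) occurs as a limit, provided it is convex when $\beta=1$. Take $G_n=W$. In case (I), restrict $q$ to the unit ball to obtain $f$, and take $\ell=1$. In case (II), let $j$ be the Minkowski functional of $\operatorname{dom}q$, let $f=e^{-1/j}$ on that set, and take $\delta_n=2/\log n$ for $n\ge2$. On its domain,
$$q_n(h)=\delta_n^{-\beta}\,n^{(1-1/j(h))/2},$$
from which (3.2) and epi-convergence to $q$ follow.

## 4. On the Necessity of Twice Epi-differentiability

The *standard rate* is $\delta_n=n^{-1/(4-2\beta)}$. It equals $n^{-1/2}$ for $\beta=1$ and $n^{-1/3}$ for $\beta=\frac12$. At this rate, $q_n=\frac12\Delta^2_{\delta_n}f[0,0;\cdot]$.

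**Theorem 4.1.** *Assume (H1)–(H3) at the standard rate. The following are equivalent:*

(a) *$x_n/\delta_n$ converges in law;*

(b) *$\widetilde f$ is twice epi-differentiable at $0$ relative to $0$, and $\widetilde f''[0,0;h]\in(0,+\infty]$ for all $h\ne0$.*

*The limit is the law of the minimiser of $\frac12\widetilde f''[0,0;\cdot]+W$. For given $W$, it determines $\widetilde f''[0,0;\cdot]$.*

Note that $\widetilde f=f$ whenever $\beta<1$ or $f$ is convex.

**Proof.** Under (a), Lemma 3.2 shows that $\Delta_t^2\widetilde f[0,0;\cdot]$ epi-converges along $t=\delta_n$. Since $\delta_{n+1}/\delta_n\to1$ and
$$\Delta^2_{\rho t}\widetilde f[0,0;h]=\rho^{-2}\Delta_t^2\widetilde f[0,0;\rho h],$$
it epi-converges as $t\to0^+$, and the limit is homogeneous of degree two. By (3.2) the limit tends to infinity at infinity, so it is positive off the origin.

Under (b), no sequence $y_j\to0$ can satisfy $\widetilde f(y_j)/|y_j|^2\to0$, for the epi-derivative would then vanish at a unit vector. Thus $f(x)\ge\widetilde f(x)\ge c|x|^2$ near $0$. After decreasing $c$, one has $f(x)\ge c|x|^2$ everywhere. This gives (3.2), and Lemma 3.4 gives (a). The last assertions follow from Lemma 3.2 and Theorem 2.1. ∎

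For $\beta=1$, positivity in (b) says that $S=\partial^2f^{**}[0,0]$ is a neighbourhood of the origin. With $j_S$ the Minkowski functional of $S$, the limit is the law of
$$\nabla\big(\tfrac12j_S^2\big)(Z).$$
So, for fixed $\Sigma$, the root-$n$ limit laws correspond one to one to the closed convex neighbourhoods of the origin. The set attached to a law is the second-order subdifferential.

For Gaussian limits the convex envelope is not needed.

**Corollary 4.1.** *Assume (H1)–(H3) with $\beta=1$.*

(i) *Let $\delta_n=n^{-1/2}$. Then $\sqrt n\,x_n$ has a Gaussian limit, possibly singular, if and only if $f''[0,0;\cdot]$ exists, is a positive definite quadratic form on a linear subspace, and equals $+\infty$ off that subspace.*

(ii) *For general $\delta_n$, a Gaussian limit of $x_n/\delta_n$ is necessarily centred. Unless it is the unit mass at $0$, the sequence $\sqrt n\,\delta_n$ is slowly varying.*

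**Proof.** Suppose the limit is $N(b,\Gamma)$. The symmetric positive semidefinite matrix
$$M=\Sigma^{-1/2}\big(\Sigma^{1/2}\Gamma\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}$$
satisfies $M\Sigma M=\Gamma$. The limit is therefore the law of $\nabla\varphi(Z)$, where $\varphi(z)=\frac12\langle Mz,z\rangle+\langle b,z\rangle$. This random vector minimises $\varphi^*+W$. By Theorem 2.1, the function $q$ of Lemma 3.2 satisfies $q^*=\varphi$, both functions vanishing at $0$. As $q^*\ge0$, we get $b=0$. Thus $q$ is a positive definite quadratic form on the range of $M$ and is infinite elsewhere. If $M\ne0$, we are in case (I) with $p=2$. This proves (ii).

Let $q'$ be any cluster function of $(q_n)$. Then $(q')^*=\varphi$ and $q'\ge q$. By (3.3), the supremum defining $(q')^*(z)$ is attained, necessarily at the point $\nabla\varphi(z)=Mz$. Hence $q'=q$ on the range of $M$, and so everywhere. Therefore $q_n$ itself epi-converges to $q$. Passing from $\delta_n$ to $t$ as before gives necessity in (i).

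Conversely, such an epi-derivative gives $f(x)\ge c|x|^2$, hence (3.2). By (3.4) and Lemmas 3.4 and 3.2, the limit exists and is the law of the linear image $\nabla q^*(Z)$. ∎

For convex $f$, (E3) turns this into a classical statement: $\sqrt n\,x_n$ has a nonsingular normal limit exactly when $f(x)=\frac12\langle Ax,x\rangle+o(|x|^2)$ with $A$ positive definite.

Even Wilks's chi-square limit for the optimal value forces this second-order structure.

**Corollary 4.2.** *Assume (H1)–(H3) with $\beta=1$ and $\delta_n=n^{-1/2}$. If $-2n\inf f_n$ converges in law to $\chi^2_d$, then $f''[0,0;h]=\langle\Sigma h,h\rangle$ and $\sqrt n\,x_n$ converges in law to $N(0,\Sigma^{-1})$.*

**Proof.** Let $q'$ be a cluster function, and let $0\ne h\in\operatorname{dom}q'$. For each $s>0$, the indices $\lfloor s^2n\rfloor$ produce the cluster function $s^2q'(\cdot/s)$. Test the infimum along a sequence tending to $sh$ as in Definition 1.1. This shows that $\frac12\chi_d^2$ stochastically dominates $s\langle Z,h\rangle-s^2q'(h)$. Hence
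$$P\big\{\tfrac12\chi_d^2>s^2(v(h)-q'(h))\big\}\ge P\{\langle Z,h\rangle>s\,v(h)\}=e^{-s^2v(h)/2+o(s^2)}.$$
Since $P\{\frac12\chi_d^2>t\}=e^{-t+o(t)}$, letting $s\to\infty$ gives $q'\ge v/2$.

As this holds for all cluster functions, $f$ has quadratic growth, and $\sqrt n\,x_n$ is tight by Lemma 3.4. The representation in Lemma 3.1 and (E2) now show that $(q')^*(Z)$ has the law of $\frac12\chi^2_d$. But $(q')^*(Z)\le\frac12\langle\Sigma^{-1}Z,Z\rangle$, and the right side has that same law. The two are therefore equal almost surely. Every subsequential limit of $\sqrt n\,x_n$ is then the law of $\Sigma^{-1}Z$, and Corollary 4.1 applies with $M=\Sigma^{-1}$. ∎

We now verify the hypotheses for empirical minimisation. Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed, and let $B$ be a closed ball about $0$. Consider
$$f(x)=E\,m(x,\xi)+r(x),\qquad f_n(x)=\frac1n\sum_{i=1}^nm(x,\xi_i)+r(x).$$
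Here $m(0,\xi)=r(0)=0$, and $r$ is lower semicontinuous with domain in $B$. As before, $0$ is the only minimiser of $f$.

**Proposition 4.1.** *Let $m$ be measurable in $\xi$ and $L(\xi)$-Lipschitz in $x\in B$, with $EL(\xi)^2<\infty$. Suppose that one of the following holds:*

(i) *$m(\cdot,\xi)$ is almost surely differentiable at $0$, with gradient $s(\xi)$;*

(ii) *$m(\cdot,\xi)$ and $r$ are convex, and $s(\xi)$ is a measurable subgradient of $m(\cdot,\xi)$ at $0$ with $-Es(\xi)\in\partial r(0)$.*

*If the covariance $\Sigma$ of $s(\xi)$ is nonsingular, then (H1) and (H2) hold with $\beta=1$ for every sequence $\delta_n\to0$.*

**Proof.** Extend $m$ to $\mathbb R^d$ by composing with the projection onto $B$. The functions $h\mapsto m(\tau h,\xi)/\tau$ are $L(\xi)$-Lipschitz for every $\tau>0$. Put $W_n=\tau^{-1}G_n(\tau\,\cdot)$. Symmetrisation and chaining [24, Lemma 2.3.1 and Corollary 2.2.8] give, for $0<\eta\le\rho$,
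$$E\sup_{|h|,|h'|\le\rho,\ |h-h'|\le\eta}|W_n(h)-W_n(h')|\le C_d\,(EL^2)^{1/2}\,\eta\sqrt{\log(e\rho/\eta)}.$$
This proves (H1) and the tightness needed in (H2).

As $\tau\to0$, the quotient $m(\tau h,\xi)/\tau$ tends in $L^2$ to the directional derivative $m'(h,\xi)$. The finite-dimensional distributions of $W_n$ therefore converge, jointly with
$$Z_n=-n^{-1/2}\sum_{i=1}^n\big(s(\xi_i)-Es(\xi)\big).$$
It remains to check that $m'(h,\xi)=\langle s(\xi),h\rangle$ almost surely for each $h\in K$. This is clear in case (i). In case (ii), one has $f(x)\ge E[m(x,\xi)-\langle s(\xi),x\rangle]$. For $h\in K$ it follows that $E[m'(h,\xi)-\langle s(\xi),h\rangle]\le0$, and the integrand is nonnegative. ∎

**Remark 4.1.** In this setting, $Z_n$ can be carried along in the proof of Lemma 3.1. If $\sqrt n\,x_n$ has a Gaussian limit, then $(\sqrt n\,x_n,Z_n)$ converges in law to $(MZ,Z)$. Asymptotic normality therefore implies the linear expansion $\sqrt n\,x_n=MZ_n+o_P(1)$.

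**Example 4.1.** Take $m(x,\xi)=-\langle\xi,x\rangle$ with $\xi$ standard normal, and $r=f$. Both functions below are restricted to the unit ball.

* The function $f(x)=x^2(1+\sin^2(1/x))$ has no second-order Taylor expansion at $0$, but $f''[0,0;h]=2h^2$. The minimiser is asymptotically normal. So epi-derivatives cannot be replaced by ordinary ones in Corollary 4.1.
* On $\mathbb R^2$, the function $f(y,z)=(|y|+|z|)^2+|yz|\sin^2\log(y^2+z^2)$ is not twice epi-differentiable at $0$. Its convex envelope equals $(|y|+|z|)^2$ near $0$, so a root-$n$ limit law exists. The envelope is thus needed in Theorem 4.1.

**Example 4.2.** Let $\xi$ have a bounded continuous density $\pi$ that does not vanish identically on the unit sphere. Suppose that $P\{|\xi-x|\le1\}$ is maximal only at $x=0$. Let $x_n\in B$ be the centre of a unit ball containing the most observations. On $B$,
$$f(x)=P\{|\xi|\le1\}-P\{|\xi-x|\le1\}.$$
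Balls form a Vapnik–Chervonenkis class, and the shell $\{\,||\xi|-1|\le\delta\}$ has probability $O(\delta)$. So [24, Theorems 2.14.1 and 2.11.22] give (H1) and (H2) whenever $n\delta_n\to\infty$, with
$$\beta=\tfrac12,\qquad v(h)=\int_{|\theta|=1}|\langle\theta,h\rangle|\,\pi(\theta)\,d\theta.$$
Thus $n^{1/3}x_n$ converges in law if and only if $f''[0,0;\cdot]$ exists and is positive off the origin.

## 5. On Second-Order Normal Vectors

Let $C$ be a nonempty closed convex set in a separable Hilbert space, with indicator function $\psi_C$ and metric projection $P_C$. Let $\bar\xi_n$ be the mean of $n$ independent copies of a random vector $\xi$. In this setting Lemma 2.1 gives a converse in any dimension.

**Theorem 5.1.** *Suppose that $E|\xi|^2<\infty$ and that the covariance operator of $\xi$ is injective. Put $a=E\xi$ and $\bar x=P_Ca$. The following are equivalent:*

(a) *$\sqrt n\,(P_C\bar\xi_n-\bar x)$ converges in law for the norm topology;*

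(b) *$T_t(z)=t^{-1}(P_C(a+tz)-\bar x)$ converges in norm as $t\to0^+$, for every $z$;*

(c) *$\psi_C$ is twice epi-differentiable at $\bar x$ relative to $a-\bar x$, in the sense of Mosco convergence.*

**Proof.** Expanding the squared distance shows that $T_t(z)$ minimises
$$h\mapsto\tfrac12\Delta_t^2\psi_C[\bar x,a-\bar x;h]+\tfrac12|h-z|^2. \tag{5.1}$$
The equivalence of (b) and (c) is the known correspondence between Mosco convergence and convergence of proximal maps [1, 6]. Each $T_t$ is nonexpansive, vanishes at $0$, and is the gradient of a convex function $\varphi_t$ with $\varphi_t(0)=0$.

Put $t_n=n^{-1/2}$. The vector in (a) is $T_{t_n}(Z_n)$, where $Z_n=\sqrt n(\bar\xi_n-a)$ converges in law to a Gaussian vector $Z$ of full support. By nonexpansiveness, (a) is equivalent to convergence in law of $T_{t_n}(Z)$. In particular, (b) implies (a).

Assume (a), and take any two sequences of indices $n_j,n_j'\to\infty$. The $\varphi_t$ are uniformly Lipschitz on bounded sets. By separability and tightness, we may refine the indices so that the two sequences of potentials converge pointwise, to $\varphi$ and $\phi$ respectively, and so that
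$$\big(Z,\ T_{t_{n_j}}(Z),\ T_{t_{n_j'}}(Z)\big)$$
converges in law to a triple $(Z,H,H')$. The subgradient inequalities pass to the limit, giving $H\in\partial\varphi(Z)$ and $H'\in\partial\phi(Z)$. Thus $H$ minimises $\varphi^*-\langle Z,\cdot\rangle$ and $H'$ minimises $\phi^*-\langle Z,\cdot\rangle$. They have the same law, so Lemma 2.1 gives $H\in\partial\phi(Z)$.

The convex function $\phi$ inherits the bound $\phi(z+h)+\phi(z-h)-2\phi(z)\le|h|^2$, and is therefore differentiable. Hence $H=H'$ almost surely. It follows that $T_{t_n}(Z)$ is a Cauchy sequence in probability.

Since $Z$ charges every ball and the maps are nonexpansive, $T_{t_n}(z)$ is a Cauchy sequence for every $z$. Finally, $T_{\rho t}(z)=\rho^{-1}T_t(\rho z)$ and $t_{n+1}/t_n\to1$. This gives (b). ∎

**Corollary 5.1.** *Let $g$ be a proper lower semicontinuous convex function on $\mathbb R^d$, finite and continuous at $x$, and let $y\in\partial g(x)$. Let $\xi$ have mean $(x,g(x))+(y,-1)$ and a finite nonsingular covariance matrix. Then*
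$$\sqrt n\,\big(P_{\operatorname{epi}g}\,\bar\xi_n-(x,g(x))\big)$$
*converges in law if and only if $g$ is twice epi-differentiable at $x$ relative to $y$. For a given covariance, the limit law and the set of second-order normal vectors*
$$N^2[g;x,y]=\partial^2\psi_{\operatorname{epi}g}[(x,g(x)),(y,-1)]$$
*determine each other.*

**Proof.** By [19, Theorem 2.1], twice epi-differentiability of $g$ at $x$ relative to $y$ is equivalent to that of $\psi_{\operatorname{epi}g}$ at $(x,g(x))$ relative to $(y,-1)$. So Theorem 5.1 gives the first assertion. By (5.1), the limit is the law of the minimiser of
$$\tfrac12\,s_N(h)^2+\tfrac12|h|^2-\langle Z,h\rangle,$$
where $s_N$ is the support function of $N^2[g;x,y]$. Theorem 2.1 recovers $s_N$ from this law. ∎

Shapiro [20] constructed a planar convex set whose projection is not directionally differentiable at some point. By Theorem 5.1, no distribution centred at that point with finite nonsingular covariance gives a root-$n$ limit law for the projected mean.

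## 6. Conclusions

Under (H1)–(H3), a limit law for the minimiser and an epigraphical expansion of the objective carry the same information. A field with $\beta<1$ detects the whole rescaled objective, and a linear field detects exactly its convex envelope. At the standard rate the expansion is the second-order epi-derivative. For projections onto a convex epigraph, it is described by the second-order normal vectors of [19].

The classification concerns scalar normalisations, centring at the true minimiser, and nondegenerate Gaussian noise with stationary increments. Some nondegeneracy is unavoidable, since with $G_n=0$ the minimiser is $0$ for every $f$. Matrix normalisations and noise of Poisson type are not covered.

## References

[1] H. Attouch, *Variational convergence for functions and operators* (Pitman, 1984).

[2] N.H. Bingham, C.M. Goldie and J.L. Teugels, *Regular variation* (Cambridge Univ. Press, 1987).

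[3] V.I. Bogachev, *Gaussian measures* (Amer. Math. Soc., 1998).

[4] Y. Brenier, 'Polar factorization and monotone rearrangement of vector-valued functions', *Comm. Pure Appl. Math.* **44** (1991), 375–417.

[5] V.-E. Brunel, 'Asymptotics of constrained M-estimation under convexity', arXiv:2511.04612.

[6] C.N. Do, 'Generalized second-order derivatives of convex functions in reflexive Banach spaces', *Trans. Amer. Math. Soc.* **334** (1992), 281–301.

[7] Z. Fang and A. Santos, 'Inference on directionally differentiable functions', *Rev. Econ. Stud.* **86** (2019), 377–412.

[8] C.J. Geyer, 'On the asymptotics of constrained M-estimation', *Ann. Statist.* **22** (1994), 1993–2010.

[9] N.L. Hjort and D. Pollard, 'Asymptotics for minimisers of convex processes' (1993), arXiv:1107.3806.

[10] V.J. Hotz and R.A. Miller, 'Conditional choice probabilities and the estimation of dynamic models', *Rev. Econ. Stud.* **60** (1993), 497–529.

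[11] J. Kim and D. Pollard, 'Cube root asymptotics', *Ann. Statist.* **18** (1990), 191–219.

[12] A.J. King and R.T. Rockafellar, 'Asymptotic theory for solutions in statistical estimation and stochastic programming', *Math. Oper. Res.* **18** (1993), 148–162.

[13] K. Knight, 'Limiting distributions for $L_1$ regression estimators under general conditions', *Ann. Statist.* **26** (1998), 755–770.

[14] R.J. McCann, 'Existence and uniqueness of monotone measure-preserving maps', *Duke Math. J.* **80** (1995), 309–323.

[15] L.P.R. Pimentel, 'On the location of the maximum of a continuous stochastic process', *J. Appl. Probab.* **51** (2014), 152–161.

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer, 1998).

[17] K. Sato, *Lévy processes and infinitely divisible distributions* (Cambridge Univ. Press, 1999).

[18] C. Schötz, 'Arbitrary rates of convergence for projected and extrinsic means', arXiv:1910.11223.

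[19] A. Seeger, 'Second-order normal vectors to a convex epigraph', *Bull. Austral. Math. Soc.* **50** (1994), 123–134.

[20] A. Shapiro, 'Directionally nondifferentiable metric projection', *J. Optim. Theory Appl.* **81** (1994), 203–204.

[21] N.V. Smirnov, 'Limit distributions for the terms of a variational series', *Trudy Mat. Inst. Steklov* **25** (1949); *Amer. Math. Soc. Transl.* **67** (1952).

[22] A.W. van der Vaart, 'On differentiable functionals', *Ann. Statist.* **19** (1991), 178–204.

[23] A.W. van der Vaart, *Asymptotic statistics* (Cambridge Univ. Press, 1998).

[24] A.W. van der Vaart and J.A. Wellner, *Weak convergence and empirical processes* (Springer, 1996).
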